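\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bG}{\bar{G}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\emax}{\eta_{\max}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

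\title{Saddle Point Optimization with Inexact Minimization Oracles:\\ A Near-Tight Error Threshold for Convex--Concave Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study saddle point optimization when the objective is accessible only through two solvers, one for each player, that are correct up to an additive error $\Delta$. The objective is continuous and convex--concave, takes values in $[0,1]$, and is defined on convex bodies of total dimension $d$. If $\Delta\le\zeta/(3000d)$, a randomized algorithm reaches duality gap $\zeta$ with $\poly(d,1/\zeta)$ calls. Conversely, for two players of equal dimension and $1024\zeta/d\le\Delta\le\zeta\le1/4$, every randomized algorithm needs $2^{\Omega((d\Delta/\zeta)^{1/3})}$ calls in the worst case. This holds even if it may also request function values and responses to mixed strategies with the same error. For $d^{-O(1)}\le\zeta\le1/4$, the largest error that polynomially many calls can tolerate is therefore $\zeta/d$, up to a factor of order $\log^3 d$. In contrast, a gap arbitrarily close to $2\Delta$ is attainable on Lipschitz objectives when the number of calls is unrestricted. The algorithm adapts a learning rate together with a covariance matrix. It requires no smoothness, no strong convexity, and no bound on the interaction between the players.
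\end{abstract}

\section{Introduction}

In simulation-based design, a decision $x$ should perform well for every plausible value of an uncertain model parameter $y$. This leads to the problem
\begin{equation}\label{eq:spo}
\min_{x\in\X}\max_{y\in\Y}f(x,y),\qquad \X\subset\R^m,\quad\Y\subset\R^n,\quad d=m+n.
\end{equation}
Often one already has a solver that optimizes the design for a fixed scenario, and another that finds a bad scenario for a fixed design. One would like to solve \eqref{eq:spo} by calling these two solvers and nothing else. Neither solver is exact. This paper asks how accurate they have to be.

\paragraph{Oracle-based Saddle Point Optimization.}
Akimoto, Miyauchi, and Maki \cite{amm}, extending \cite{akimoto}, analyzed the update
\begin{equation}\label{eq:damped}
(x_{t+1},y_{t+1})=(x_t,y_t)+\eta\cdot(\tilde x_t-x_t,\tilde y_t-y_t),
\end{equation}
in which $\tilde x_t$ and $\tilde y_t$ are the answers of the solvers to $y_t$ and $x_t$. They proved linear convergence for smooth, strongly convex--concave, unconstrained problems. Their Assumption~3.2 requires each call to reduce the error of any reference solution by a fixed factor. Repeated calls then give arbitrary accuracy. The authors regard this assumption as the main limitation of their theory, because it can rarely be guaranteed. Indeed, a solver with a minimal step size, a limited budget, or an imprecise simulator has an error floor.

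We assume only that every answer is within $\Delta$ of optimal in value. In plain minimization, one such call solves the problem to accuracy $\Delta$. One might expect that $\Delta$-accurate solvers also solve a convex--concave problem to accuracy $O(\Delta)$. We show that no algorithm achieves this with polynomially many calls. The error is amplified by the dimension.

\paragraph{Related Works.}
Solving games by best responses goes back to fictitious play \cite{robinson}. Hofbauer and Sorin \cite{hs} showed that the duality gap decays exponentially along the continuous-time form of \eqref{eq:damped} in convex--concave games. Leslie and Collins \cite{lc} proved asymptotic convergence in finite zero-sum games with vanishing response errors. Goldberg and Marmolejo-Coss\'io \cite{gm} studied exact best-response queries in bimatrix games. Hazan and Koren \cite{hk} showed that $N\times N$ zero-sum games take time $\tilde\Theta(\sqrt N)$ at constant accuracy, given exact response and value oracles. Their lower bound is polynomial in the dimension of the strategy sets.

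The double oracle method \cite{mgb} is commonly run with approximate responses \cite{psro}. Zhang and Sandholm \cite{zs} proved exponential lower bounds for this particular method using the game in which the larger number wins. The same game is the basic obstruction in \cite{assos}, and it is the starting point of our construction. Exponential lower bounds against all algorithms are known for nonconvex--nonconcave problems \cite{bcch}.

When gradients are available for one player, the errors of the other player's solver need not be amplified \cite{bhkm}. See \cite{fg,vasin} for recent work on inexactness in first-order methods, and \cite{dorn} for lower bounds with value oracles. The closest analogue of our question is the minimization of a convex function whose \emph{values} have error $\Delta$. There, $\Delta=O(\zeta/d)$ can be tolerated at accuracy $\zeta$ \cite{blnr}, and Risteski and Li \cite{rl} determined the threshold for Lipschitz functions up to logarithmic factors. Their hard instances do not transfer to our model, because one call to a minimization oracle solves them. To our knowledge, no dimension-dependent threshold was known for inexact minimization oracles.

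\paragraph{Contributions.}
Let $f$ be continuous and convex--concave, with values in $[0,1]$, on a product of convex bodies.
\begin{enumerate}
\item If $\Delta\le\zeta/(3000d)$, then duality gap $\zeta$ is reached with high probability in $O(d\log(d/\zeta))$ rounds of $\poly(d,1/\zeta)$ calls (Theorem~\ref{thm:upper}). The errors may be adversarial, and no value of $f$ is observed.
\item On two $n$-dimensional simplices, for integers $h\ge2$ with $16h^3\le n$, oracles with error $\theta=16h^3/n$ can keep the gap of any randomized algorithm at or above $1-2\theta$ for $2^h-1$ calls (Theorem~\ref{thm:lower}). The largest possible gap is $1$. The bound also covers inexact values and inexact responses to mixtures.
\item For $m=n$ and $d^{-O(1)}\le\zeta\le1/4$, these results place the threshold for polynomial complexity at $\Delta=\zeta/d$, up to a factor of order $\log^3d$ (Corollary~\ref{cor:threshold}).
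\end{enumerate}
The lower bound extends to smooth strongly convex--concave functions with polynomial condition number, which belong to the class treated in \cite{amm} (Corollary~\ref{cor:smooth}). It also shows that quasi-convex--concave problems can require $2^{\Omega(n^{1/3})}$ calls to \emph{exact} oracles, if ties are broken adversarially and values are not observed (Corollary~\ref{cor:sion}). All proofs are in Appendix~\ref{apdx}.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\B(r)$ for the closed ball of radius $r$ about the origin. For matrices, $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}_F$ are the Frobenius inner product and norm, and $\sqrt{C}$ is the positive definite square root. $\Proj_{\mathcal C}$ is the Euclidean projection onto $\mathcal C$. The standard basis vectors are $e_i$, and $\xi$ is a standard normal vector. A convex body is a compact convex set with nonempty interior. Logarithms are natural.

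\section{Saddle Point Optimization}

Unless stated otherwise, $\X$ and $\Y$ are known convex bodies and $\Z=\X\times\Y$. The unknown function $f:\Z\to[0,1]$ is continuous, convex in $x$, and concave in $y$. For upper bounds we use coordinates in which
\begin{equation}\label{eq:round}
\B(1)\subseteq\Z\subseteq\B(D).
\end{equation}
By John's theorem \cite{john}, a convex body in $\R^k$ has an affine image between $\B(1)$ and $\B(k)$. Applying this to $\X$ and $\Y$ separately gives $D=d$ without any oracle call.

\subsection{Suboptimality Error}

\begin{definition}[Suboptimality Error]
For $z=(x,y)$ and $u=(x',y')$ in $\Z$, let $\Phi(z,u)=f(x,y')-f(x',y)$. The \emph{suboptimality error}, or duality gap, is
\[
G(z)=\max_{u\in\Z}\Phi(z,u)=\max_{y'\in\Y}f(x,y')-\min_{x'\in\X}f(x',y).
\]
\end{definition}

The function $\Phi$ is convex in $z$ and satisfies $\Phi(z,u)=-\Phi(u,z)$ and $\abs{\Phi}\le1$. Hence $G$ is convex and takes values in $[0,1]$. Its zeros are the saddle points of $f$.

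\subsection{Inexact Minimization Oracle}

\begin{definition}[Oracles with Error $\Delta$]\label{def:oracle}
Given $y\in\Y$, the oracle $\M_x$ returns $\tilde x\in\X$. Given $x\in\X$, the oracle $\M_y$ returns $\tilde y\in\Y$. They have \emph{error $\Delta$} if every answer satisfies
\[
f(\tilde x,y)\le\min_{x'\in\X}f(x',y)+\Delta,\qquad f(x,\tilde y)\ge\max_{y'\in\Y}f(x,y')-\Delta.
\]
The answers are otherwise arbitrary and may depend on the history.
\end{definition}

With $\M(x,y)=(\M_x(y),\M_y(x))$, the definition gives
\begin{equation}\label{eq:oracle}
\Phi(z,\M(z))\ge G(z)-2\Delta.
\end{equation}
An oracle with relative precision $\epsilon<1$ in the sense of \cite[Assumption~3.2]{amm} has error $\epsilon^k$ after $k$ chained calls, so our upper bound applies to it as well.

Our main lower bound allows two further kinds of call. A \emph{value call} returns $f(x,y)$ up to error $\Delta$. A \emph{mixture call} submits points $x_1,\dots,x_s$ and a probability vector $\pi$. It returns a maximizer of $\sum_l\pi_lf(x_l,\cdot)$ up to error $\Delta$ in value, and counts as $s$ calls. Mixture calls for the other player are defined in the same way.

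The next proposition records two situations in which the error is not amplified. Both parts use standard arguments.

\begin{proposition}\label{prop:noamp}
Assume \eqref{eq:round}, and let $\zeta\in(0,1]$. With oracles of error $\Delta$, a point with $G\le2\Delta+\zeta$ can be found
\begin{enumerate}
\item with finitely many calls, if $f$ is Lipschitz with a known constant;
\item with $\poly(d,D,1/\zeta)$ calls, if $f$ is affine in each of $x$ and $y$.
\end{enumerate}
\end{proposition}

\section{Error Threshold of Oracle-based Saddle Point Optimization}

\subsection{Sufficient Condition}

\begin{theorem}\label{thm:upper}
Let $f:\Z\to[0,1]$ be continuous and convex--concave, assume \eqref{eq:round}, and let $\zeta\in(0,1]$. Suppose that the oracles have error at most $\zeta/(3000d)$. Then Algorithm~\ref{alg} stops after at most
\[
T=\left\lceil320\,d\log(40D/\zeta^2)\right\rceil
\]
iterations. With probability at least $0.99$, its output $\mu\in\Z$ satisfies $G(\mu)\le\zeta$. Each iteration uses one batch of $\poly(d,D,1/\zeta)$ oracle calls and $\poly(d,D,1/\zeta)$ further operations.
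\end{theorem}

An operation here is a real arithmetic operation or comparison, an elementary function, a normal sample, or an evaluation of the gauge of $\Z$.

\paragraph{Runtime Bound.}
The rate in \cite[Theorem~3.3]{amm} deteriorates as the interaction between $x$ and $y$ grows relative to the strong convexity. That theorem does not cover bilinear or constrained problems. Theorem~\ref{thm:upper} covers both, and with $D=d$ its bounds depend only on $d$ and $\zeta$. The number of iterations is logarithmic in $1/\zeta$, but the batch size is a polynomial of high degree. We have not tried to reduce this degree, since our aim is to locate the threshold.

\subsection{Necessary Condition}

Let $\Sn=\{x\in\R^n:x\ge0,\ \sum_sx_s\le1\}$.

\begin{theorem}\label{thm:lower}
Let $h\ge2$ and $n\ge16h^3$ be integers, and put $\theta=16h^3/n$. Consider any randomized algorithm that makes fewer than $2^h$ calls, where value calls and mixture calls are allowed. There are a continuous convex--concave $f:\Sn\times\Sn\to[0,1]$ and oracles with error $\theta$ for which the output satisfies
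\[
G\ge1-2\theta
\]
with probability at least $3/4$. The function is $h^2$-Lipschitz in each argument for the $\ell_1$ norm. The oracles are deterministic and do not depend on the history.
\end{theorem}

Let $T^*(d,\zeta,\Delta)$ be the number of calls to $\M_x$ and $\M_y$ needed to reach $G\le\zeta$ with probability at least $1/2$. We take the worst case over convex bodies with $m=n=d/2$, continuous convex--concave $f:\Z\to[0,1]$, and oracles with error $\Delta$.

\begin{corollary}[Error Threshold]\label{cor:threshold}
Let $0<\zeta\le1/4$. Then
\begin{align*}
T^*(d,\zeta,\Delta)&\le\poly(d,1/\zeta)&&\text{if }\Delta\le\zeta/(3000d),\\
T^*(d,\zeta,\Delta)&\ge2^{\lfloor(d\Delta/(128\zeta))^{1/3}\rfloor}&&\text{if }1024\zeta/d\le\Delta\le\zeta.
\end{align*}
In particular, for $\zeta\ge d^{-O(1)}$, the complexity is polynomial in $d$ in the first case, and superpolynomial whenever $d\Delta/(\zeta\log^3d)\to\infty$.
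\end{corollary}

\paragraph{Strongly Convex--Concave Functions.}
The lower bound is not caused by nonsmoothness or by constraints.

\begin{corollary}\label{cor:smooth}
Let $h,n,\theta$ be as in Theorem~\ref{thm:lower}. Consider any randomized algorithm that makes fewer than $2^h$ calls to $\M_x$ and $\M_y$. There are $\hat f\in\mathcal C^\infty(\R^n\times\R^n,\R)$ and oracles with error $3\theta$ for which the output has gap at least $1-5\theta$ with probability at least $3/4$. The function $\hat f$ is globally $2\theta$-strongly convex--concave and satisfies $\norm{\nabla^2\hat f}\le5n^4$. Its saddle point satisfies $\norm{x^*},\norm{y^*}\le2$.
\end{corollary}

This is consistent with \cite[Theorem~3.3]{amm}, whose oracles have no error floor.

\paragraph{Quasi-Convex--Concave Functions.}
By Sion's theorem \cite{sion}, a continuous function on $\Z$ that is quasi-convex in $x$ and quasi-concave in $y$ has a saddle point. Theorem~\ref{thm:upper} does not extend to this class, even for $\Delta=0$.

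\begin{corollary}\label{cor:sion}
Let $n\ge512$. Consider any randomized algorithm that makes fewer than $2^{\lfloor n^{1/3}/4\rfloor}$ calls to $\M_x$ and $\M_y$. There are a quasi-convex--concave $\tilde f:\Sn\times\Sn\to[0,1]$, which is $n^{2/3}$-Lipschitz in each argument for the $\ell_1$ norm, and a choice of exact oracles for which the output has gap $1$ with probability at least $3/4$.
\end{corollary}

\section{Saddle Point Optimization with Learning Rate and Covariance Adaptation}\label{sec:alg}

\subsection{Main Idea}

Replace the iterate of \eqref{eq:damped} by a random point $z$, and move it to $z^+=(1-\eta)z+\eta c$. Suppose that the target $c$ equals the mean response at the \emph{new} point, that is, $c=\E u$ for $u=\M(z^+)$. If $u'$ is an independent copy of $u$, then $\E\Phi(c,u)\le\E\Phi(u',u)=0$. By \eqref{eq:oracle} and convexity,
\[
\E G(z^+)\le\E\Phi(z^+,u)+2\Delta\le(1-\eta)\,\E G(z)+2\Delta.
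\]
This is a discrete, randomized form of the Lyapunov argument in \cite{hs}. The recursion settles at $2\Delta/\eta$, so we need learning rates of order $1/d$.

We take $z$ to be normal, and we estimate the mean response at $z^+$ by reweighting a single batch of samples. This works only if the step is short in the metric of the covariance, which may force $\eta$ far below $1/d$. In that case, however, the expected gap has hardly increased along the step. We can then stretch the distribution along the step at little cost, by a rank-one update as in the CMA-ES \cite{cma}. Every shortened step thus increases the determinant of the covariance by a constant factor. The determinant is bounded, so in the long run a constant fraction of the steps use the full learning rate.

The parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
\Delta=\frac{\zeta}{3000d},\quad\rho=\frac\zeta2,\quad\emax=\frac1{40d},\quad L=\frac{10}\zeta,\quad Q=\frac{LD}\Delta,\quad R=\sqrt{\log Q},\\
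\beta=\frac1{\sqrt8R},\quad W=Q^8,\quad N=\lceil Q^{43}\rceil,\quad\alpha=\frac\Delta2,\quad K=\lceil N^2/\alpha^2\rceil.
\end{gathered}
\end{equation}
Fixing $\Delta$ loses nothing, since an oracle with a smaller error also has error $\Delta$. The weights are truncated likelihood ratios:
\[
\omega(a,\xi)=\min\left\{W,\exp\left(a^\T\xi-\norm a^2/2\right)\right\}\cdot\mathbb I\{\norm\xi\le W\}.
\]

\subsection{Constraint Handling}

Normal samples can be infeasible. We handle them with a gauge extension of the kind used in bandit convex optimization \cite{fokkema}. Put $\Z'=(1-\rho)\Z$, and for $z\in\R^d$ let
\[
\gamma(z)=\min\{t\ge1:z/t\in\Z'\},\qquad P(z)=z/\gamma(z).
\]
Define
\[
\bPhi(z,u)=\gamma(z)\,\Phi(P(z),u)+\frac2\rho(\gamma(z)-1),\qquad\bG(z)=\max_{u\in\Z}\bPhi(z,u).
\]

\begin{lemma}\label{lem:ext}
For each $u\in\Z$, the function $\bPhi(\cdot,u)$ is convex on $\R^d$ and equals $\Phi(\cdot,u)$ on $\Z'$. The function $\bG$ is nonnegative, convex, and $L$-Lipschitz. For every $z\in\R^d$,
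\begin{equation}\label{eq:extoracle}
\bPhi(z,\M(P(z)))\ge(1-\rho\Delta)\bG(z)-2\Delta.
\end{equation}
\end{lemma}

\subsection{Choice of the Target}

The condition $c=\E\M(z^+)$ is a fixed point equation, which could be expensive to solve. We only need its consequence $\E\Phi(c,u)\le0$ to hold approximately, on average over several targets. The unknown numbers $\Phi(u_j,u_i)$ form a skew-symmetric matrix, and we can enforce the inequality for all such matrices at once. This is Blackwell approachability \cite{blackwell,abh}, implemented by online gradient ascent \cite{zinkevich}.

Let $\mathcal K_N$ be the set of skew-symmetric $N\times N$ matrices with entries in $[-1,1]$.

\begin{lemma}\label{lem:balance}
Let $N\ge1$, $\alpha>0$, and $K\ge N^2/\alpha^2$. Put $\Theta_1=0$ and $\Theta_{k+1}=\Proj_{\mathcal K_N}(\Theta_k+\alpha E_k)$. If $\norm{E_k}_F\le1$ and $\langle\Theta_k,E_k\rangle\le\alpha$ for all $k\le K$, then $\frac1K\sum_{k=1}^K\langle\Theta,E_k\rangle\le2\alpha$ for every $\Theta\in\mathcal K_N$.
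\end{lemma}

\begin{algorithm}[t]
\caption{Saddle Point Optimization with Learning Rate and Covariance Adaptation}\label{alg}
\begin{algorithmic}[1]
\Require $\zeta\in(0,1]$, $D$ as in \eqref{eq:round}, parameters \eqref{eq:param}
\State $\mu\gets0$, \ $A\gets I/(L\sqrt d)$, \ $U\gets2$
\While{$U>\zeta/2$}
\State $S\gets(1-\emax)A$, \ $\Theta_1\gets0$
\State Draw $\xi_1,\dots,\xi_N\sim\mathcal N(0,I)$ independently
\State $u_i\gets\M(P(\mu+S\xi_i))$ for $i=1,\dots,N$
\For{$k=1,\dots,K$}
\State Find a probability vector $q_k\in\R^N$ with all entries of $q_k^\T\Theta_k$ at most $\alpha$\label{l:game}
\State $c_k\gets(1-\rho)\sum_jq_{k,j}u_j$
\State $\eta_k\gets\min\{\emax,\ R/\norm{S^{-1}(c_k-\mu)}\}$ \Comment{$R/0=\infty$}
\State $a_k\gets\eta_kS^{-1}(c_k-\mu)$, \ $w_k\gets(\omega(a_k,\xi_i)/N)_{i=1}^N$
\State $\Theta_{k+1}\gets\Proj_{\mathcal K_N}(\Theta_k+\alpha\,\eta_kq_kw_k^\T)$
\EndFor
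\State $\mu\gets\mu+\frac1{2K}\sum_k\eta_k(c_k-\mu)$
\State $A\gets\frac1K\sum_kS\sqrt{I+\beta^2a_ka_k^\T}$
\State $\hat\eta\gets\frac1K\sum_k\eta_k$, \ $U\gets(1-\hat\eta/2+9\Delta/\zeta)\,U$
\EndWhile
\State\Return $\mu$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis on Convex--Concave Functions}

Let $(\mu_t,A_t,U_t)$ be the state of Algorithm~\ref{alg} after $t$ iterations. Let $\hat\eta_t$ be the mean learning rate in the iteration that starts from this state. The first lemma holds on every run, whatever the samples and the answers are.

\begin{lemma}[Average Learning Rate]\label{lem:rate}
For every $t$ reached by the algorithm, $\mu_t\in\Z'$, the matrix $A_t$ is invertible, $\norm{A_t}_F\le D$, and
\[
\sum_{s<t}\hat\eta_s\ge\frac t{80d}-\log(LD).
\]
\end{lemma}

We measure progress by $\Psi_t=\Gamma(\mu_t,A_t)$, where $\Gamma(\mu,A)=\E_\xi\bG(\mu+A\xi)$.

\begin{lemma}[One-step Progress]\label{lem:step}
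Conditionally on the past, an iteration starting from $(\mu_t,A_t)$ satisfies
\[
\Psi_{t+1}-\rho\le\left(1-\frac{\hat\eta_t}2+\frac\Delta2\right)(\Psi_t-\rho)+4\Delta
\]
with probability at least $1-e^{-Q}$.
\end{lemma}

Thus each iteration adds $O(\Delta)$ to the gap, and on average it removes a fraction $\Omega(1/d)$. This is the source of the factor $d$ in Theorem~\ref{thm:upper}.

\section{Construction of Hard Problems}\label{sec:hard}

\subsection{Problem Description}

We start from the game in which each player names a number in $\{0,\dots,2^h\}$ and the larger number wins. Its payoff $b_{ij}$ is $1$, $1/2$, or $0$ according to whether $j>i$, $j=i$, or $j<i$. Against any mixture of numbers up to $J$, the answer $J+1$ is optimal. Best responses can therefore advance very slowly \cite{zs}. We need to fit this game into dimension $\poly(h)$, keep it convex--concave, and hide the large numbers from every algorithm.

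To do so, we read $x\in\Sn$ as a stock of $n$ resources. Each number consumes a secret bundle of them. Let $\mathcal I$ be the family of dyadic subintervals of $\{1,\dots,2^h\}$ of lengths $1,2,\dots,2^{h-1}$. It has fewer than $2^{h+1}$ members, and each $j\ge1$ lies in exactly $h$ of them. Give each $I\in\mathcal I$ a \emph{key} $(\kappa_{I,1},\dots,\kappa_{I,h})\in\{1,\dots,n\}^h$. The bundles are
\[
v_0=0,\qquad v_j=\frac1{h^2}\sum_{I\ni j}\sum_{l=1}^he_{\kappa_{I,l}}\in\Sn\quad(1\le j\le2^h).
\]
A player may use any mixture that the stock can pay for:
\[
\mathcal P(x)=\Big\{p\text{ a probability vector on }\{0,\dots,2^h\}:\sum_jp_jv_j\le x\text{ coordinatewise}\Big\}.
\]
The objective is
\begin{equation}\label{eq:hard}
f(x,y)=\min_{p\in\mathcal P(x)}\max_{q\in\mathcal P(y)}\sum_{i,j}p_iq_jb_{ij}.
\end{equation}

\begin{lemma}\label{lem:hard}
For any keys, $f:\Sn\times\Sn\to[0,1]$ is convex--concave and satisfies $f(x,y)+f(y,x)=1$. It is $h^2$-Lipschitz in each argument for the $\ell_1$ norm.
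\end{lemma}

\subsection{Oracles}

Say that $x$ \emph{unlocks} $I$ if $x_{\kappa_{I,l}}>16/n$ for all $l$. Let $J(x)$ be the largest value of $\min I$ over the intervals that $x$ unlocks, and let $J(x)=0$ if there is none. Let $f_J$ be defined as in \eqref{eq:hard}, with $p$ and $q$ supported on $\{0,\dots,J\}$.

A random key is hard to unlock, because fewer than $n/16$ coordinates of $x$ exceed $16/n$. If a key remains locked, then one resource needed by its entire interval has stock only $O(1/n)$. The numbers above $J$ form at most $h$ intervals, so together they receive little probability.

\begin{lemma}\label{lem:lock}
Let $\theta=16h^3/n$. If $J(x)\le J<2^h$, then $f(x,v_{J+1})\ge1-\theta$. If also $J(y)\le J$, then $\abs{f(x,y)-f_J(x,y)}\le\theta$.
\end{lemma}

The oracles are defined as follows. Let $J$ be the largest value of $J(\cdot)$ over the points of $\Sn$ submitted in a call. If $J<2^h$, a value call is answered by $f_J(x,y)$, and every other call is answered by $v_{J+1}$. If $J=2^h$, a fixed exact answer is returned. By Lemmas~\ref{lem:hard} and~\ref{lem:lock}, these oracles have error $\theta$ on every input.

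\section{Conclusion}

With polynomially many calls, the error of a minimization oracle is amplified in the worst case by a factor of order $d$, up to logarithms. This holds for convex--concave problems with players of equal dimension and for inverse polynomial accuracy. Proposition~\ref{prop:noamp} shows that the effect requires both a nonlinear objective and a limit on the number of calls. Since the lower bound applies to every algorithm, it cannot be removed by learning rate adaptation, restarts, or responses to mixtures of past scenarios.

Our results have several limitations. The two bounds differ by a factor of order $\log^3d$, and we do not know the correct growth of the complexity above the threshold. When $n\ll m$, as in the berthing task of \cite{amm}, the construction can use only $n$ coordinates, whereas Theorem~\ref{thm:upper} involves $m+n$. The lower bound does not apply to methods that see exact values or gradients. Finally, the batch size of Algorithm~\ref{alg} is far too large for practical use. It would be useful to obtain the same tolerance with a small population.

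\appendix
\section{Proofs}\label{apdx}

\subsection{Proof of Proposition~\ref{prop:noamp}}
\begin{proof}
(1) Let $f$ be $\Lambda$-Lipschitz. Then $G$ and every $\Phi(\cdot,u)$ are $2\Lambda$-Lipschitz. Cover $\Z$ by finitely many open balls of radius $r=\zeta/(4\Lambda)$ with centers $z_i\in\Z$, and take a subordinate continuous partition of unity $(w_i)$. Query $u_i=\M(z_i)$. By Brouwer's theorem, some $c\in\Z$ satisfies $c=\sum_iw_i(c)u_i$. If $w_i(c)>0$, then \eqref{eq:oracle} gives $G(c)\le\Phi(c,u_i)+2\Delta+4\Lambda r$. Average this with the weights $w_i(c)$, and use
\[
\sum_iw_i(c)\Phi(c,u_i)\le\sum_{i,j}w_i(c)w_j(c)\Phi(u_j,u_i)=0.
\]

(2) Write $\hat z=(1,z)$. Then $\Phi(z,u)=\hat z^\T\Theta^*\hat u$ for a skew-symmetric $\Theta^*$. Each entry of $\Theta^*$ is a signed average of values of $\Phi$ with arguments in $\{0,\pm e_1,\dots,\pm e_d\}$, so $\Theta^*\in\mathcal K_{d+1}$. Run the recursion of Lemma~\ref{lem:balance} with $\alpha=\zeta/(2+2D^2)$ and $K=\lceil(d+1)^2/\alpha^2\rceil$, choosing $E_k$ as follows. The minimax theorem gives $z_k\in\Z$ with $\hat z_k^\T\Theta_k\hat u\le0$ for all $u\in\Z$. Put $u_k=\M(z_k)$ and $E_k=\hat z_k\hat u_k^\T/(1+D^2)$. The lemma and \eqref{eq:oracle} give
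\[
G\Big(\frac1K\sum_kz_k\Big)\le2\Delta+\frac1K\sum_k\Phi(z_k,u_k)\le2\Delta+\zeta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ext}}
\begin{proof}
Fix $u$. The function $\phi(z,t)=t\,\Phi(z/t,u)+(2/\rho)(t-1)$ is a perspective plus an affine function. It is therefore jointly convex on $\{t>0,\ z/t\in\Z\}$. Let $t_1=\gamma(z)$ and $t_0=(1-\rho)t_1$. Both $z/t_0$ and $z/t_1$ lie in $\Z$, and
\[
\phi(z,t_1)-\phi(z,t_0)\ge-t_1-t_0+2t_1\ge0.
\]
By convexity, $\phi(z,\cdot)$ is nondecreasing on $[t_1,\infty)$. Hence $\bPhi(z,u)=\min\{\phi(z,t):t\ge\gamma(z)\}$. Since $\gamma$ is convex, this partial minimum is convex in $z$. On $\Z'$ we have $\gamma=1$, so $\bPhi=\Phi$ there.

It follows that $\bG=\gamma\cdot(G\circ P)+(2/\rho)(\gamma-1)$ is convex and nonnegative. From $\B(1/2)\subseteq\Z'$ we get $\gamma(z)\le1+2\norm z$, and so $\bG(z)\le(1+2/\rho)(1+2\norm z)$. Every subgradient of a convex function on $\R^d$ with this growth has norm at most $2(1+2/\rho)\le L$.

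Finally, \eqref{eq:oracle} at $P(z)$ gives $\bPhi(z,\M(P(z)))\ge\bG(z)-2\Delta\gamma(z)$. Since $\gamma\le1+\rho\bG/2$, this proves \eqref{eq:extoracle}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}}
\begin{proof}
The projection is nonexpansive, so
\[
\norm{\Theta_{k+1}-\Theta}_F^2\le\norm{\Theta_k-\Theta}_F^2-2\alpha\langle\Theta-\Theta_k,E_k\rangle+\alpha^2.
\]
Summing over $k$ and using $\norm\Theta_F\le N$ gives
\[
\frac1K\sum_k\langle\Theta-\Theta_k,E_k\rangle\le\frac{N^2}{2\alpha K}+\frac\alpha2\le\alpha.
\]
Add $\langle\Theta_k,E_k\rangle\le\alpha$ to conclude.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rate}}
\begin{proof}
Initially $\mu_0=0$ and $\norm{A_0}_F=1/L\le D$. Each $c_k$ lies in $\Z'$, and $\mu_{t+1}$ is a convex combination of $\mu_t$ and the $c_k$. Hence $\mu_{t+1}\in\Z'$. The matrix $A_{t+1}$ is $A_t$ times a positive definite matrix, so it is invertible. Moreover,
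\begin{equation}\label{eq:steplen}
\norm{a_k}\le R,\qquad\norm{Sa_k}=\eta_k\norm{c_k-\mu_t}\le2\emax D\le D.
\end{equation}
By convexity of the squared norm, $\beta\le1$, and induction,
\[
\norm{A_{t+1}}_F^2\le\frac1K\sum_k\left(\norm S_F^2+\beta^2\norm{Sa_k}^2\right)\le(1-\emax)D^2+4\emax^2D^2\le D^2.
\]

The fraction of indices $k$ with $\eta_k=\emax$ is at most $\hat\eta_t/\emax$. Every other index has $\norm{a_k}=R$, and then
\[
\log\det\sqrt{I+\beta^2a_ka_k^\T}=\tfrac12\log\tfrac98\ge\tfrac1{18}.
\]
This log-determinant is nonnegative for all $k$. The function $\log\det$ is concave on positive definite matrices, and $d\log(1-\emax)\ge-1/36$. Therefore
\[
\log\abs{\det A_{t+1}}-\log\abs{\det A_t}\ge-\frac1{36}+\frac1{18}\Big(1-\frac{\hat\eta_t}\emax\Big)=\frac1{36}-\frac{\hat\eta_t}{18\emax}.
\]
On the other hand, the inequality of arithmetic and geometric means gives $\abs{\det A_t}\le(D/\sqrt d)^d=(LD)^d\det A_0$. Summing over the iterations, we obtain
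\[
\sum_{s<t}\hat\eta_s\ge\emax\Big(\frac t2-18d\log(LD)\Big)\ge\frac t{80d}-\log(LD).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Condition on the past and drop the index $t$. The function $\Gamma$ is jointly convex, and it depends on $A$ only through $AA^\T$. The map $s\mapsto\Gamma(\mu,sA)$ is convex and even, hence nondecreasing for $s\ge0$. Thus
\begin{equation}\label{eq:mono}
\Gamma(\mu,S/(1-\eta))\le\Psi\qquad(0\le\eta\le\emax).
\end{equation}
We use throughout that $Q\ge30000d$, $LD\le Q$, $R\le\sqrt Q$, and $\Delta\ge10/Q$.

\emph{Step 1: A uniform estimate.}
For $(a,\eta)\in\mathcal T=\B(R)\times[0,\emax]$, define
\[
\psi_{a,\eta}(\xi)=(1-\rho\Delta)\bG(\mu+S\xi)-(1-\eta)\bG\Big(\mu+\frac{S(\xi-a)}{1-\eta}\Big)-2\Delta-\eta\rho.
\]
Let $\ell_a(\xi)=\exp(a^\T\xi-\norm a^2/2)$. This is the density of $\mathcal N(a,I)$ relative to $\mathcal N(0,I)$. Together with \eqref{eq:mono}, this gives
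\begin{equation}\label{eq:mean}
\E[\ell_a\psi_{a,\eta}]\ge(1-\rho\Delta)\Gamma(\mu+Sa,S)-(1-\eta)\Psi-2\Delta-\eta\rho.
\end{equation}
We claim that, with probability at least $1-e^{-Q}$,
\begin{equation}\label{eq:unif}
\Big|\frac1N\sum_{i=1}^N\omega(a,\xi_i)\psi(\xi_i)-\E[\ell_a\psi]\Big|\le\Delta
\quad\text{for all }(a,\eta)\in\mathcal T\text{ and }\psi\in\{1,\psi_{a,\eta}\}.
\end{equation}
This event does not involve the answers of the current iteration.

Since $\bG(\mu)\le1$ and $\norm S\le D$, both choices of $\psi$ satisfy
\[
\abs{\psi(\xi)}\le2+LD(\norm\xi+R)\le Q^2(1+\norm\xi).
\]
We first bound the effect of truncation. We have $0\le\ell_a-\omega(a,\cdot)\le\ell_a(\ell_a+\norm\xi)/W$. Also $\E\ell_a^2\le Q$, $\E\ell_a^4\le Q^6$, and $\E(1+\norm\xi)^4\le16d^2$. By the Cauchy--Schwarz inequality,
\[
\abs{\E[(\ell_a-\omega)\psi]}\le\frac{Q^2}W\left(2\sqrt d\,Q^3+4d\sqrt Q\right)\le Q^{-2}.
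\]

The product $\omega\psi$ vanishes for $\norm\xi>W$. For $\norm\xi\le W$, we have $\omega\le W$ and $\abs\psi\le2Q^2W$, so $\abs{\omega\psi}\le2Q^{18}$. On the same set, $\omega$ is $2W^2$-Lipschitz in $a$. The function $\psi_{a,\eta}$ is $Q$-Lipschitz in $a$, and its Lipschitz constant in $\eta$ is at most $1+4L\norm{S(\xi-a)}\le9QW$. Hence $\omega\psi$ is $Q^{27}$-Lipschitz in $(a,\eta)$.

The set $\mathcal T$ has a $Q^{-29}$-net with at most $Q^{30(d+1)}$ points. Fix a net point and a choice of $\psi$. By Hoeffding's inequality, the sample mean of $\omega\psi$ deviates from its expectation by more than $Q^{-2}$ with probability at most $2\exp(-N/(8Q^{40}))$. The union of these events has probability at most $4Q^{30(d+1)}e^{-Q^3/8}\le e^{-Q}$. Passing to the nearest net point changes the sample mean and the expectation by at most $Q^{-2}$ each. The total error is at most $4Q^{-2}\le\Delta$, which proves the claim. Assume \eqref{eq:unif} from now on.

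\emph{Step 2: The end of the step.}
Let $\Theta^*_{ji}=\Phi(u_j,u_i)$, so that $\Theta^*\in\mathcal K_N$. Fix $k$. The point $c_k$ is a convex combination of the $u_j$ and the origin, so
\[
\bPhi(c_k,u_i)=\Phi(c_k,u_i)\le(1-\rho)(q_k^\T\Theta^*)_i+\rho.
\]
Since $Sa_k=\eta_k(c_k-\mu)$, each sample decomposes as
\[
\mu+S\xi_i=(1-\eta_k)\Big(\mu+\frac{S(\xi_i-a_k)}{1-\eta_k}\Big)+\eta_kc_k.
\]
Apply the convex function $\bPhi(\cdot,u_i)\le\bG$ to this identity, and bound the left side from below by \eqref{eq:extoracle}. The result is
\[
\psi_{a_k,\eta_k}(\xi_i)\le(1-\rho)\,\eta_k\,(q_k^\T\Theta^*)_i.
\]
Multiply by $w_{k,i}\ge0$ and sum over $i$. Put $E_k=\eta_kq_kw_k^\T$ and $\Gamma_k=\Gamma(\mu+Sa_k,S)$. Then \eqref{eq:mean} and \eqref{eq:unif} give
\begin{equation}\label{eq:end}
(1-\rho\Delta)\Gamma_k\le(1-\eta_k)\Psi+3\Delta+\eta_k\rho+(1-\rho)\langle\Theta^*,E_k\rangle.
\end{equation}

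By \eqref{eq:unif} with $\psi=1$, we have $\norm{w_k}_1\le2$. Hence $\norm{E_k}_F\le2\emax\le1$, and line~\ref{l:game} gives $\langle\Theta_k,E_k\rangle\le2\emax\alpha\le\alpha$. Lemma~\ref{lem:balance} now yields $\frac1K\sum_k\langle\Theta^*,E_k\rangle\le\Delta$. Average \eqref{eq:end} over $k$. Using $(1-\rho\Delta)^{-1}\le1+\Delta$ and $4\Delta+\hat\eta\rho\le1$, we get
\begin{equation}\label{eq:avg}
\frac1K\sum_k\Gamma_k\le(1-\hat\eta+\Delta)\Psi+5\Delta+\hat\eta\rho.
\end{equation}

\emph{Step 3: Stretching along the step.}
The function $\varphi_k(s)=\Gamma(\mu+sSa_k,S)$ is convex, and it is $LD$-Lipschitz by \eqref{eq:steplen}. It satisfies $\varphi_k(0)\le\Psi$ and $\varphi_k(1)=\Gamma_k$. Let $s\sim\mathcal N(1/2,\beta^2)$ be independent of $\xi$, and let $s'$ be $s$ clipped to $[0,1]$. Then $\E s'=1/2$ and
\[
\E\abs{s-s'}\le\frac{2\beta}{\sqrt{2\pi}}e^{-1/(8\beta^2)}\le e^{-R^2}=\frac1Q.
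\]
The vector $\mu+sSa_k+S\xi$ is normal with mean $\mu+Sa_k/2$ and covariance $S(I+\beta^2a_ka_k^\T)S^\T$. Therefore
\[
\Gamma\Big(\mu+\tfrac12Sa_k,\ S\sqrt{I+\beta^2a_ka_k^\T}\Big)=\E\varphi_k(s)\le\E\varphi_k(s')+\frac{LD}Q\le\frac{\Psi+\Gamma_k}2+\Delta.
\]
The new state $(\mu_{t+1},A_{t+1})$ is the average over $k$ of the arguments on the left. Joint convexity of $\Gamma$ and \eqref{eq:avg} give
\[
\Psi_{t+1}\le\Big(1-\frac{\hat\eta}2+\frac\Delta2\Big)\Psi+\frac72\Delta+\frac{\hat\eta\rho}2.
\]
Subtract $\rho$ and use $\rho\le1$ to finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
By Lemma~\ref{lem:rate}, every run satisfies
\[
\log U_t\le\log2-\frac12\sum_{s<t}\hat\eta_s+\frac{9t}{3000d}\le\log(2LD)-\frac t{320d}.
\]
Since $2LD=20D/\zeta$, the right side is at most $\log(\zeta/2)$ for $t=T$. So the algorithm stops within $T$ iterations.

We have $T\le Q$. Hence the inequality of Lemma~\ref{lem:step} holds in all iterations with probability at least $1-Qe^{-Q}\ge0.99$. On this event, we show by induction that $\Psi_t\le\rho+U_t$. Initially, $\Psi_0\le\bG(0)+L\,\E\norm{A_0\xi}\le2$. An iteration is executed only if $U_t>\zeta/2$, and then
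\[
\Psi_{t+1}-\rho\le\Big(1-\frac{\hat\eta_t}2+\frac\Delta2+\frac{8\Delta}\zeta\Big)U_t\le U_{t+1}.
\]
At termination, $\mu_t\in\Z'$, and Jensen's inequality gives
\[
G(\mu_t)=\bG(\mu_t)\le\Psi_t\le\rho+\zeta/2=\zeta.
\]

Each iteration makes $2N$ calls, and $N$ and $K$ are polynomial in $d$, $D$, and $1/\zeta$. The matrix game $\Theta_k$ has value zero, so multiplicative weights performs line~\ref{l:game} in $O(N^2\alpha^{-2}\log N)$ operations \cite{fs}. The projection onto $\mathcal K_N$ takes the skew-symmetric part and clips its entries. The square root of $I+\beta^2a_ka_k^\T$ is explicit. Thus the number of operations is polynomial.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
Each $\mathcal P(x)$ is compact and convex, and it contains the point mass at $0$. The set $\{(x,p):p\in\mathcal P(x)\}$ is convex, and the inner maximum in \eqref{eq:hard} is convex in $p$. Hence $f$ is convex in $x$. The minimax theorem and $b_{ij}+b_{ji}=1$ give $f(x,y)=1-f(y,x)$. So $f$ is concave in $y$.

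Let $p\in\mathcal P(x)$ and $x'\in\Sn$. Process the coordinates $s=1,\dots,n$ in turn. If $p$ uses more than $x'_s$ of resource $s$, move mass from indices $j$ with $(v_j)_s>0$ to the index $0$ until the excess disappears. Nonzero entries of $v_j$ are at least $h^{-2}$, so this moves mass at most $h^2\abs{x_s-x'_s}$. It does not increase the use of any resource. We end with an element of $\mathcal P(x')$ after moving mass at most $h^2\norm{x-x'}_1$. Since $b_{ij}\in[0,1]$, it follows that $f(x',y)\le f(x,y)+h^2\norm{x-x'}_1$. The remaining inequalities follow by symmetry.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lock}}
\begin{proof}
The set $\{J+1,\dots,2^h\}$ is a union of at most $h$ members of $\mathcal I$. For $J\ge1$ this follows from the binary expansion of $2^h-J$. For $J=0$ we take the two halves.

Each such interval $I$ has $\min I>J\ge J(x)$, so $x$ does not unlock it. Hence some coordinate $s$ of its key has $x_s\le16/n$. Every $j\in I$ has $(v_j)_s\ge h^{-2}$. Thus $\sum_{j\in I}p_j\le16h^2/n$ for all $p\in\mathcal P(x)$, and
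\begin{equation}\label{eq:future}
\sum_{j>J}p_j\le\theta\qquad\text{for all }p\in\mathcal P(x).
\end{equation}
The point mass at $J+1$ belongs to $\mathcal P(v_{J+1})$ and beats every $i\le J$. This gives $f(x,v_{J+1})\ge1-\theta$.

Now suppose that $J(y)\le J$ as well. Restricting $p$ to $\{0,\dots,J\}$ can only increase \eqref{eq:hard}. By \eqref{eq:future} applied to $y$, any $q\in\mathcal P(y)$ can be restricted in the same way by moving mass at most $\theta$ to the index $0$. Hence $f\le f_J+\theta$. Exchanging the roles of the players gives $f\ge f_J-\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Choose all key entries independently and uniformly from $\{1,\dots,n\}$. Use the function and the oracles of Section~\ref{sec:hard}. We compare the true run with a run that reveals the keys gradually, a standard device in oracle lower bounds \cite{nemirovski}. Fix the random seed of the algorithm.

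Let $\mathcal F_t$ be the $\sigma$-field generated by the keys of the intervals with $\min I\le t$. In the \emph{truncated run}, the $t$-th request is answered by the rule of Section~\ref{sec:hard}, except that $J(\cdot)$ is computed only from intervals with $\min I\le t-1$. If the algorithm is about to exceed its budget or behave inadmissibly, we stop it with a fixed feasible output.

The $t$-th answer in this run is $v_{J+1}$ or a value of $f_J$, for some $J\le t-1$. Both are determined by the request and $\mathcal F_t$. By induction, the $t$-th request is $\mathcal F_{t-1}$-measurable. We treat the output as one last request, whose index is at most $2^h$.

Call a point in the $t$-th request \emph{early} if it unlocks an interval with $\min I\ge t$. The key of such an interval is independent of $\mathcal F_{t-1}$. A point of $\Sn$ has fewer than $n/16$ coordinates above $16/n$. So, conditionally on $\mathcal F_{t-1}$, each point of the $t$-th request is early with probability at most $2^{h+1}16^{-h}$. Including the output, the run submits at most $2^{h+1}$ points of $\Sn$. The expected number of early points is therefore at most
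\[
2^{h+1}\cdot2^{h+1}\cdot16^{-h}=4^{1-h}\le\tfrac14.
\]

If no point is early, the truncated and true values of $J(\cdot)$ agree on every submitted point. The two runs then coincide, and the output $(x,y)$ has $J(x),J(y)<2^h$. Lemmas~\ref{lem:hard} and~\ref{lem:lock} give
\begin{equation}\label{eq:fail}
\max_{y'}f(x,y')\ge1-\theta,\qquad\min_{x'}f(x',y)\le\theta.
\end{equation}
Thus \eqref{eq:fail} holds with probability at least $3/4$ over the keys and the seed. For some fixed choice of keys, it holds with probability at least $3/4$ over the seed.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $D=d$. For the lower bound, take $n=d/2$ and $h=\lfloor(d\Delta/(128\zeta))^{1/3}\rfloor\ge2$. Then $\theta=32h^3/d\le\Delta/(4\zeta)\le1/4$. Multiply the function of Theorem~\ref{thm:lower} by $4\zeta\le1$. The oracle error becomes $4\zeta\theta\le\Delta$. With fewer than $2^h$ calls, the gap of the output is at least $4\zeta(1-2\theta)\ge2\zeta$ with probability at least $3/4$.

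The last assertion follows because $h/\log d\to\infty$. If $\Delta>\zeta$, we first replace $\Delta$ by $\zeta$, which cannot increase $T^*$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}
\begin{proof}
Let $f$ be given by \eqref{eq:hard}. In the Euclidean norm it is Lipschitz in each argument with constant $\Lambda=h^2\sqrt n$. Put $\lambda=\Lambda^2/\theta=hn^2/16$ and $\Pi=\Proj_{\Sn}$. On $\R^n\times\R^n$, define
\begin{align*}
g(x,y)&=\min_{x'\in\Sn}\max_{y'\in\Sn}\left[f(x',y')+\lambda\norm{x-x'}^2-\lambda\norm{y-y'}^2\right],\\
g_0(x,y)&=\lambda\dist(x,\Sn)^2-\lambda\dist(y,\Sn)^2.
\end{align*}
The function $g$ is convex in $x$ by partial minimization. It is concave in $y$ by the same argument, after exchanging the minimum and the maximum. For $x'\in\Sn$ we have $\norm{x-x'}^2\ge\dist(x,\Sn)^2+\norm{\Pi x-x'}^2$. Also, $\max_r(\Lambda r-\lambda r^2)=\theta/4$. Taking $x'=\Pi x$ for the upper bound and $y'=\Pi y$ for the lower bound gives
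\[
\abs{g(x,y)-g_0(x,y)-f(\Pi x,\Pi y)}\le\theta/4.
\]

Let $g_1(z)=\E g(z+\sigma\xi)$ with $\sigma=n^{-2}$. This function is smooth and convex--concave. The squared distance to $\Sn$ is convex and has a $2$-Lipschitz gradient. Hence
\begin{equation}\label{eq:close}
\abs{g_1(x,y)-g_0(x,y)-f(\Pi x,\Pi y)}\le\theta/4+2\Lambda\sigma\sqrt n+\lambda\sigma^2n\le\theta/2.
\end{equation}
The convolution of $g_0$ has Hessian norm at most $2\lambda$. Since $\abs{g-g_0}\le2$, differentiating the normal density twice shows that the convolution of $g-g_0$ has Hessian norm at most $4/\sigma^2$. Therefore
\[
\hat f(x,y)=g_1(x,y)+\theta\norm x^2-\theta\norm y^2
\]
is $2\theta$-strongly convex--concave, with $\norm{\nabla^2\hat f}\le2\lambda+4n^4+2\theta\le5n^4$.

Write $C(x)=\lambda\dist(x,\Sn)^2+\theta\norm x^2$. Then $C\ge0$ everywhere and $C\le\theta$ on $\Sn$. By \eqref{eq:close}, $\hat f(x,y)$ is within $\theta/2$ of $f(\Pi x,\Pi y)+C(x)-C(y)$. It follows that $\M_x\circ\Pi$ and $\M_y\circ\Pi$ are oracles with error $3\theta$ for $\hat f$. It also follows that the gap $\hat G$ of $\hat f$ satisfies
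\[
\hat G(x,y)\ge G(\Pi x,\Pi y)+C(x)+C(y)-3\theta.
\]
At the saddle point this gives $C(x^*)+C(y^*)\le3\theta\le\lambda$, so $\norm{x^*},\norm{y^*}\le2$. An algorithm for $\hat f$ becomes an algorithm for $f$ if its requests and its output are projected by $\Pi$. Theorem~\ref{thm:lower} then gives $\hat G\ge1-5\theta$ with probability at least $3/4$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sion}}
\begin{proof}
Take $h=\lfloor n^{1/3}/4\rfloor\ge2$, so that $\theta\le1/4$. Let $\tilde f=\min\{1,\max\{0,2f-1/2\}\}$. This is a nondecreasing function of $f$, so it is quasi-convex--concave. It is Lipschitz in each argument with constant $2h^2\le n^{2/3}$. It equals $1$ where $f\ge3/4$ and $0$ where $f\le1/4$.

By Lemmas~\ref{lem:hard} and~\ref{lem:lock}, the answers $v_{J+1}$ of $\M_x$ and $\M_y$ are exactly optimal for $\tilde f$. Their other answers are exactly optimal for $f$, and hence for $\tilde f$. On the event \eqref{eq:fail}, the output has gap $1$ for $\tilde f$.
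\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{abh} J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. \emph{COLT}, 2011.
\bibitem{akimoto} Y. Akimoto. Saddle point optimization with approximate minimization oracle. \emph{GECCO}, 2021. arXiv:2103.15985.
\bibitem{amm} Y. Akimoto, Y. Miyauchi, and A. Maki. Saddle point optimization with approximate minimization oracle and its application to robust berthing control. \emph{ACM Trans. Evol. Learn. Optim.}, 2022. arXiv:2105.11586.
\bibitem{assos} A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. \emph{COLT}, 2023.
\bibitem{blnr} A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. \emph{COLT}, 2015.
\bibitem{bhkm} A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor. Oracle-based robust optimization via online learning. \emph{Operations Research} 63, 2015.
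\bibitem{bcch} M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{dorn} Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem{fokkema} H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. \emph{COLT}, 2024.
\bibitem{fg} I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
\bibitem{fs} Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econ. Behav.} 29, 1999.
\bibitem{gm} P. Goldberg and F. Marmolejo-Coss\'io. Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170, 2018.
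\bibitem{cma} N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. \emph{Evolutionary Computation} 9, 2001.
\bibitem{hk} E. Hazan and T. Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem{hs} J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. \emph{Discrete Contin. Dyn. Syst. B} 6, 2006.
\bibitem{john} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 1948.
\bibitem{psro} M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. \emph{NeurIPS}, 2017.
\bibitem{lc} D. Leslie and E. Collins. Generalised weakened fictitious play. \emph{Games Econ. Behav.} 56, 2006.
\bibitem{mgb} H. B. McMahan, G. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. \emph{ICML}, 2003.
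\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity} 10, 1994.
\bibitem{rl} A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NeurIPS}, 2016.
\bibitem{robinson} J. Robinson. An iterative method of solving a game. \emph{Ann. of Math.} 54, 1951.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem{vasin} A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
\bibitem{zs} B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
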